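# Two Dominance Regions Are Enough: Exact Target Defense in Non-Convex Conical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the full-information target defense game between one defender and one slower attacker, with simple motion and point capture, in a planar cone whose opening angle lies strictly between $\pi$ and $2\pi$. The target is an arbitrary closed set. In a convex environment the game is decided by the attacker's dominance region, but this is known to fail around a corner. We prove that two dominance regions decide it: the initial one, and the one that would arise if the attacker ran to the apex while the defender moved to a reachable point of its choice. This gives both winning sets, and the value for every continuous payoff of the capture location. The proof rests on an extension theorem: in a simple polygon with the shortest-path metric, a partial Lipschitz self-map defined at every reflex vertex extends with the same constant. In every simple polygon this yields a finite-dimensional sufficient condition for guarding, which is also necessary when the sight graph of the corners and the attacker's start is a tree. For cones we also find the optimal breach probability of an attacker without sensing, and the best speed margin, uniform in the opening angle, that makes the one-region test safe.

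## I. INTRODUCTION

Target defense games with a faster defender are usually analyzed through the *dominance region*, the set of points that the attacker can reach first. In a convex environment this is the part of an Apollonius disc that lies in the environment. The attacker can reach any point of it, and the defender can force capture arbitrarily close to it [4]. One region therefore solves the game for every target and every continuous payoff of the capture location.

Pourghorban and Maity [1] use this fact to study a sequence of attackers in a convex cone with impenetrable sides. They need it in full generality, because a doomed attacker chooses its capture point to help its successor, and the resulting payoff need not be convex. They suggest that their analysis carries over to non-convex cones and leave that case for future work.

The difficulty is that around a reflex corner the defender cannot always keep the attacker in its dominance region [9]. We determine what replaces that region. Let the attacker and the defender start at $a$ and $b$, with maximum speeds $\nu<1$ and $1$. Write $\Omega(a,b)$ for the dominance region, $o$ for the apex and $d$ for the shortest-path distance. Under point capture, we prove that the defender can guard a closed set $T$ if and only if
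$$
T\cap\big(\Omega(a,b)\cup\Omega(o,p)\big)=\emptyset\quad\text{for some $p$ with } d(b,p)\le \|a\|/\nu .
$$
Thus a defender that can answer direct attacks, and attacks that branch at the apex, can answer every attack.

### A. Key Related Works

The geometric method goes back to Isaacs [2]. Confinement to the dominance region without obstacles is established in [3], [4], [9]. The recent exact characterizations in [5], [6] also assume a convex or obstacle-free field.

Oyler, Kabamba and Girard [7] construct dominance regions among obstacles, and Yan et al. [8] give sufficient winning conditions among polygonal obstacles. The closest work is that of Huang, Liang, Xu and Deng [9]. They show that a nonanticipative strategy confining the attacker to its initial dominance region need not exist. They give a necessary condition for its existence and, for a single corner, a separate sufficient condition. We obtain a condition that is both necessary and sufficient, and we also solve the game when confinement fails.

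Several of our tools have known origins. Guarding a set by following a Lipschitz "shadow" of the opponent is standard in cops-and-robber games [10], [11]. Kirszbraun [12] extended Lipschitz maps between Euclidean spaces. Lang and Schroeder [13] did so from nonnegatively curved to nonpositively curved spaces, and we follow the minimax scheme of these proofs. Their theorems do not apply here, since a domain with a reflex corner is not nonnegatively curved. Our new step shows that prescribing the map at the corners removes this obstruction. It uses an equilibrium stress of the kind that Connelly [14] used for spider webs.

### B. Main Contributions

All of our game results concern one defender, one slower attacker and point capture in the plane.

- For non-convex cones, we find the exact winning condition for every closed target and the value for every continuous capture payoff (Theorems 3 and 4). This also decides when one region is enough (Theorem 5).
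- For simple polygons, we prove the extension theorem (Theorem 1) and derive a guarding certificate. The certificate is exact when the sight graph is a tree (Theorem 2). The cone solution also holds near any sufficiently isolated corner (Corollary 2).
- For cones, we determine the breach probability of an attacker that observes nothing after the start (Theorem 6). We also show that the one-region test becomes safe when $\nu$ is replaced by $2\sin(\frac12\arcsin\nu)$, and that no smaller constant works for all opening angles (Theorem 7).

We solve the engagement between one attacker and the defender. We do not compute the long-run capture fraction of the sequential game in [1].

### C. Organization

Section II sets up the game. Section III proves the extension theorem and derives the certificate, and Section IV solves the game in a cone. Sections V and VI treat sensing and the speed margin. Section VII gives numerical examples, and Section VIII concludes.

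*Notation:* We write $\hat u(\theta)=(\cos\theta,\sin\theta)$ and $x\times y=x_1y_2-x_2y_1$. The closed ball of the shortest-path distance is $B(x,r)$. Throughout, $\lambda=1/\nu>1$.

## II. PROBLEM STATEMENT

The agents move in an environment $E\subset\mathbb R^2$. Our main example is the *non-convex cone*
$$
E=\{r\hat u(\theta):0\le r\le R,\ |\theta|\le\Phi\},\qquad \tfrac\pi2<\Phi<\pi, \tag{1}
$$
with apex $o$ at the origin. We allow $R=\infty$. The target is any closed set $T\subset E$. In particular, the evasion outcome of [1] is covered by adding the outer arc of the cone to $T$.

### A. Agents' Dynamics and Capabilities

The paths $x_A(t),x_D(t)\in E$ start at $a\ne b$ and have speeds at most $\nu\in(0,1)$ and $1$, respectively. *Capture* occurs at the first time when $x_A=x_D$. A *breach* occurs if the attacker is in $T$ strictly before capture.

A defender strategy is nonanticipative: its path on $[0,t]$ depends only on the attacker's path on $[0,t]$. It *guards* $T$ if no attacker path breaches against it. The attacker *forces a breach* if it succeeds against every defender path. Our attacker strategies observe the defender's position only finitely many times.

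### B. Geometric Assumption

**Assumption 1.** The set $E$ is closed, connected and simply connected. It has a finite set $C$ of *corners*, near each of which it coincides with a sector of angle in $(\pi,2\pi)$. Every other point has a convex neighborhood in $E$.

The cones (1) and all simple polygons satisfy this assumption. Let $d$ be the shortest-path distance in $E$. All Lipschitz constants below refer to $d$. Closed balls are compact, and shortest paths are polygonal and bend only at corners. In the cone, $C=\{o\}$ and
$$
d\big(r\hat u(\theta),r'\hat u(\theta')\big)^2=r^2+r'^2-2rr'\cos\big(\min\{|\theta-\theta'|,\pi\}\big). \tag{2}
$$

A reflex sector consists of two convex sectors glued along a ray. By the gluing and Cartan–Hadamard theorems, $(E,d)$ is therefore a CAT(0) space [16, II.11.1 and II.4.1]. We use two standard consequences [16, I.1, II.1 and II.2].

First, shortest paths are unique. If $[x,y]_s$ denotes the point a fraction $s$ of the way from $x$ to $y$, then
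$$
d([x,y]_s,[x',y']_s)\le(1-s)\,d(x,x')+s\,d(y,y'). \tag{3}
$$
Second, let $\angle_q(x,y)$ be the angle between the first segments of the shortest paths from $q$ to $x$ and to $y$, measured inside $E$ and capped at $\pi$. These angles satisfy the triangle inequality, and
$$
d(x,y)^2\ge d(q,x)^2+d(q,y)^2-2\,d(q,x)\,d(q,y)\cos\angle_q(x,y). \tag{4}
$$

### C. Dominance Region

For an attacker at $a$ and a defender at $b$, define
$$
\Omega(a,b)=\{x\in E:\lambda\, d(a,x)<d(b,x)\}.
$$
This set is empty when its two arguments coincide. The following facts are standard (cf. [9]).

**Lemma 1.** Let $a\neq b$. An attacker running at full speed along the shortest path to a point of $\Omega(a,b)$ arrives uncaptured. The closure of $\Omega(a,b)$ is $\{x:\lambda d(a,x)\le d(b,x)\}$, and it lies in $B\big(a,\frac{\nu}{1-\nu}d(a,b)\big)$.

*Proof.* Suppose that $\lambda d(a,x)\le d(b,x)$. Every $y\ne x$ on the shortest path from $a$ to $x$ satisfies $d(b,y)\ge d(b,x)-d(y,x)>\lambda d(a,y)$. This gives the first two claims. The last follows from $\lambda d(a,x)\le d(a,b)+d(a,x)$. ∎

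## III. GAME ANALYSIS

Call $F:E\to E$ a *shadow map* if it is $\lambda$-Lipschitz, $F(a)=b$, and $F(x)=x$ for all $x\in T$. Given such a map, the strategy
$$
x_D(t)=F(x_A(t)) \tag{5}
$$
has speed at most $\lambda\nu=1$ and guards $T$. We construct shadow maps by extension.

### A. Extension of Lipschitz Maps

We need two lemmas. The first describes when a point cannot approach several others at once.

**Lemma 2.** Let $q\in E$ and $z_1,\dots,z_n\in E\setminus\{q\}$, with $n\ge1$. Suppose that some neighborhood of $q$ contains no point strictly closer than $q$ to every $z_i$. Then there are indices $i,j,k$, not all equal, such that
$$
\angle_q(z_i,z_j)+\angle_q(z_j,z_k)+\angle_q(z_k,z_i)=2\pi,
$$
and no point of $E$ is strictly closer than $q$ to each of $z_i,z_j,z_k$.

*Proof.* If $\angle_q(z_i,z_j)=\pi$ for some pair, then (4) gives $d(z_i,z_j)=d(z_i,q)+d(q,z_j)$, and we take $k=j$.

Otherwise, let $w_i$ be the initial unit direction from $q$ to $z_i$. Short initial pieces of these paths lie in a common convex subset of $E$. If $q$ is not a corner, this subset is a neighborhood of $q$. If $q$ is a corner, it is a small sector of angle less than $\pi$ between the two extreme directions.

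Suppose that $0\notin\operatorname{conv}\{w_i\}$. The point $w$ of least norm in this hull has $w\cdot w_i>0$ for all $i$. For small $\varepsilon>0$, the point $q+\varepsilon w$ lies in the convex subset and is closer to every $z_i$, contrary to the hypothesis.

Hence $0\in\operatorname{conv}\{w_i\}$, and $q$ is not a corner. No two directions are opposite, so by Carathéodory's theorem $0$ is a positive combination of three of them. Their angles sum to $2\pi$. Every direction makes an angle of at least $\pi/2$ with one of the three, and (4) gives the last claim. ∎

The second lemma is Euclidean. It says that a convex chain with fixed ends cannot be shortened while its vertices are tethered to the point toward which it bulges.

**Lemma 3.** Let $y_0,\dots,y_m\in\mathbb R^2$, $m\ge1$, satisfy $y_j\times y_{j+1}>0$. Let $\ell_j$ be the linear function equal to $1$ at $y_j$ and $y_{j+1}$, and assume that $\ell_j(y_i)\ge1$ for all $i,j$. Then there are no points $z_0,\dots,z_m\in\mathbb R^2$ satisfying, for all $j$,
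$$
z_0=y_0,\quad z_m=y_m,\quad \|z_j\|\le\|y_j\|,\quad \|z_{j+1}-z_j\|<\|y_{j+1}-y_j\|. \tag{6}
$$

*Proof.* Put $t_j=(y_{j+1}-y_j)/(y_j\times y_{j+1})$, so that $\ell_j(x)=x\times t_j$. For $0<j<m$ we have $y_j\times(t_j-t_{j-1})=0$, and hence $t_j-t_{j-1}=\kappa_jy_j$ for a scalar $\kappa_j$. Moreover $\kappa_j\ge0$, because
$$
\kappa_j\,(y_{j-1}\times y_j)=\ell_j(y_{j-1})-1\ge0 .
$$
Suppose that (6) holds, and let $u_j=z_j-y_j$. Squaring the inequalities gives $u_j\cdot y_j\le0$ and $(u_{j+1}-u_j)\cdot t_j<0$. Since $u_0=u_m=0$, summation by parts yields
$$
0>\sum_{j=0}^{m-1}(u_{j+1}-u_j)\cdot t_j=-\sum_{j=1}^{m-1}\kappa_j\,u_j\cdot y_j\ge0,
$$
a contradiction. ∎

**Theorem 1 (Extension).** Let $E$ satisfy Assumption 1, let $S\subset E$ be a nonempty set containing every corner, and let $L>0$. Every $L$-Lipschitz map $f:S\to E$ extends to an $L$-Lipschitz map $E\to E$.

*Proof.* First let $S$ be finite, and fix $x\in E\setminus S$. Let $q$ attain
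$$
\mu=\min_{q\in E}\ \max_{y\in S}\frac{d(q,f(y))}{d(x,y)} .
$$
If $\mu\le L$, we may set $f(x)=q$. Suppose that $\mu>L$. Call $y\in S$ *active* if $d(q,f(y))=\mu\,d(x,y)$.

*Step 1: the shortest path from $x$ to an active point $y$ contains no other point of $S$.* If it contained $c\in S\setminus\{y\}$, then
$$
d(q,f(y))\le\mu\,d(x,c)+L\,d(c,y)<\mu\,d(x,y).
$$
Since $C\subset S$, this path is a straight segment. Distinct active points therefore lie in distinct directions from $x$.

*Step 2: if distinct active points $y,y'$ subtend the Euclidean angle $\theta\in(0,\pi]$ at $x$, then*
$$
\angle_q(f(y),f(y'))<\theta. \tag{7}
$$
If $\theta=\pi$ and (7) fails, then (4) gives $d(f(y),f(y'))\ge\mu\,(d(x,y)+d(x,y'))>L\,d(y,y')$, which is impossible.

Now let $\theta<\pi$. Place the origin at $x$ and label the points so that $y\times y'>0$. Let $\Delta$ be the Euclidean triangle with vertices $0,y,y'$, and let $H=\operatorname{conv}(S\cap\Delta)$. By Step 1, $H$ meets the two sides through $0$ only at $y$ and $y'$. The part of the boundary of $H$ facing $0$ is a chain $y=y_0,\dots,y_m=y'$ of points of $S$ with increasing polar angles. In the notation of Lemma 3, $H\subset\{\ell_j\ge1\}$ for each $j$. So the chain satisfies the hypotheses of that lemma.

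We claim that the chain lies in $E$. Fix $j$ and $0<t<1$. The triangle $\Delta_t=\Delta\cap\{\ell_j\le t\}$ contains no corner, and its two sides through $0$ lie in $E$. The component of $E\cap\Delta_t$ containing $0$ is closed, connected and locally convex. By the Tietze–Nakajima theorem [17], such a set is convex. It contains two sides of $\Delta_t$, so it equals $\Delta_t$. Letting $t\to1$ shows that the segment from $y_j$ to $y_{j+1}$ lies in $E$.

Define $r_j=d(q,f(y_j))/\mu$ and $s_j=d(f(y_j),f(y_{j+1}))/\mu$. The triangles just considered also contain the segments from $0$ to the points $y_j$. Therefore
$$
r_j\le\|y_j\|,\qquad r_0=\|y_0\|,\qquad r_m=\|y_m\|,\qquad s_j<\|y_{j+1}-y_j\| .
$$
Let $\varphi_j$ be the angle opposite $s_j$ in the Euclidean triangle with sides $r_j,r_{j+1},s_j$. Put $\varphi_j=\pi$ if $r_jr_{j+1}=0$. By (4) and the triangle inequality for angles, $\angle_q(f(y),f(y'))\le\sum_j\varphi_j$.

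If (7) fails, we can choose $\psi_j\in[0,\varphi_j]$ with $\sum_j\psi_j=\theta$. Let $z_j\in\mathbb R^2$ have norm $r_j$ and polar angle $\psi_0+\dots+\psi_{j-1}$, measured from $y$. Then $z_0=y_0$, $z_m=y_m$ and $\|z_{j+1}-z_j\|\le s_j$. These points satisfy (6), contradicting Lemma 3. This proves (7).

*Step 3: the contradiction.* Since $q$ is a minimizer, no point near $q$ is strictly closer to the images of all active points. Lemma 2 gives three active points, not all equal, whose images have angle sum $2\pi$ at $q$. By (7), their three pairwise angles at $x$ sum to more than $2\pi$. This is impossible in the plane, so $\mu\le L$.

*Step 4: general $S$.* For $x\notin S$, consider the compact balls $B(f(y),L\,d(x,y))$, $y\in S$. Any finitely many of them intersect, by the finite case applied after adding the corners. Hence they all intersect, and $f$ extends to $x$. Repeat this along a countable dense subset of $E$, and then extend by continuity. ∎

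### B. Guarding Certificates

**Definition 1.** The *sight graph* has vertex set $C\cup\{a\}$. Two vertices are adjacent if the segment between them lies in $E$ and contains no other vertex. A *certificate* assigns a point $p_v\in E$ to each vertex $v$ so that $p_a=b$ and
$$
\begin{aligned}
d(p_u,p_v)&\le\lambda\,d(u,v)&&\text{for adjacent }u,v,\\
d(p_v,x)&\le\lambda\,d(v,x)&&\text{for all $v$ and all }x\in T.
\end{aligned} \tag{8}
$$

The point $p_v$ is where the defender plans to be when the attacker is at $v$.

**Theorem 2.** Let $E$ satisfy Assumption 1.

1. A shadow map exists if and only if a certificate exists. In that case the defender can guard $T$.
2. If the sight graph is a tree and no certificate exists, then the attacker can force a breach. After the start, it observes the defender only when it arrives at a corner.

*Proof.* A shadow map restricts to a certificate. Conversely, every shortest path between vertices is a path in the sight graph, so the first inequality in (8) holds for all pairs of vertices. The second forces $p_v=v$ when $v\in T$. Hence the map sending each vertex $v$ to $p_v$ and fixing $T$ is well defined and $\lambda$-Lipschitz. Theorem 1 extends it to a shadow map.

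For the second statement, root the tree at $a$. Let $W_v$ be the set of points $q$ for which the inequalities (8) on the subtree rooted at $v$ can be satisfied with $p_v=q$. The assignment $p_u=u$ shows that $v\in W_v$. By hypothesis, $b\notin W_a$.

Suppose that the attacker is at $v$ and the defender is at $q\notin W_v$. If $\Omega(v,q)$ meets $T$, the attacker breaches by Lemma 1. Otherwise, since different children impose independent constraints, $v$ has a child $u$ with
$$
B(q,\lambda\,d(v,u))\cap W_u=\emptyset .
$$
As $u\in W_u$, this implies $u\in\Omega(v,q)$. The attacker runs to $u$ and arrives uncaptured. The defender is then in the displayed ball, and so outside $W_u$. The tree is finite, so repeating this step ends in a breach. ∎

## IV. OPTIMAL STRATEGIES IN A NON-CONVEX CONE

From now on $E$ is the cone (1), except in Corollary 2. Define
$$
\mathcal P=B(b,\lambda\|a\|),\qquad U_p=\Omega(a,b)\cup\Omega(o,p).
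$$
Thus $\mathcal P$ is the set of points that the defender can reach while the attacker runs to the apex.

### A. Winning Condition

**Theorem 3.** For every closed target $T$ and all $a\ne b$, the following are equivalent.

1. The defender can guard $T$.
2. There is $p\in\mathcal P$ with $U_p\cap T=\emptyset$.
3. $\Omega(a,b)\cap T=\emptyset$, and for all $x,x'\in T$,
$$
\mathcal P\cap B(x,\lambda\|x\|)\cap B(x',\lambda\|x'\|)\ne\emptyset. \tag{9}
$$

If these conditions fail, the attacker forces a breach in one of two ways. Either it runs directly to $T$, or it runs to the apex, observes the defender once, and runs straight to $T$.

*Proof.* A certificate is exactly a point $p=p_o$ as in condition 2. So condition 2 implies condition 1 by Theorem 2.

Suppose that condition 2 fails. If $\Omega(a,b)$ meets $T$, a direct run succeeds. Otherwise $\Omega(o,p)$ meets $T$ for every $p\in\mathcal P$. Then $o\notin\mathcal P$, which means that $o\in\Omega(a,b)$. The attacker reaches $o$ uncaptured, finds the defender at some $p\in\mathcal P$, and runs to a point of $T\cap\Omega(o,p)$. This proves the equivalence of conditions 1 and 2, and the final assertion.

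Next, $\Omega(o,p)$ misses $T$ exactly when $p$ lies in every ball $B(x,\lambda\|x\|)$, $x\in T$. So condition 2 implies condition 3.

The converse is a case of Helly's theorem (cf. [15]), which we verify directly. The balls $B(x,\lambda\|x\|)$ all contain $o$. By (9), any three members of the family consisting of these balls and $\mathcal P$ intersect. Take finitely many members $B(z_i,r_i)$, and let $q$ minimize $\max_i\,(d(q,z_i)-r_i)$. If the minimum is positive, apply Lemma 2 to the centers attaining the maximum. It gives three centers to which no point is simultaneously closer than $q$. But a common point of their balls is such a point. Hence every finite subfamily intersects, and compactness gives condition 2. ∎

**Remark 1.** The defender need not compute a whole shadow map. Fix $p$ as in condition 2 and a sampling period $\delta$. Put $a_k=x_A(k\delta)$ and $q_0=b$, and let the defender wait during the first period. At time $k\delta$, $k\ge1$, it chooses
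$$
q_k\in B(q_{k-1},\delta)\cap B(p,\lambda\|a_k\|)\cap\bigcap_{x\in T}B(x,\lambda\,d(a_k,x))
$$
and moves to $q_k$ during the next period. By induction, Theorem 1 applies to the map that fixes $T$ and sends $a_{k-1}\mapsto q_{k-1}$, $o\mapsto p$. So this intersection is never empty. If $x_A(t)\in T$ with $k\delta\le t\le(k+1)\delta$, the agents are at distance at most $((k+1)\delta-t)+(t-k\delta)=\delta$. This position-feedback rule therefore guards $T$ for any capture radius of at least $\delta$.

### B. Capture Location

Now disregard the target. Let the defender maximize, and the attacker minimize, a continuous function $g:E\to\mathbb R$ of the capture point. The payoff is $-\infty$ if capture never occurs.

**Theorem 4.** For every $p\in\mathcal P$ and $\varepsilon>0$, the defender can force capture in bounded time while keeping the attacker within distance $\varepsilon$ of $U_p$. The game with payoff $g$ has the value
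$$
V(a,b)=\max_{p\in\mathcal P}\ \inf_{x\in\Omega(a,b)\cup\Omega(o,p)}g(x). \tag{10}
$$

*Proof.* Let $T=\{x:d(x,U_p)\ge\varepsilon\}$. This closed set has bounded complement. We first find a certificate for $T$ with some $\lambda'\in(1,\lambda)$ in place of $\lambda$.

By Lemma 1, the continuous function $d(b,x)/d(a,x)$ is less than $\lambda$ on $T$. It tends to $1$ at infinity, so on $T$ it is bounded by a constant less than $\lambda$. If $\|b\|<\lambda\|a\|$, then $p_o=o$ is a certificate for all $\lambda'$ close to $\lambda$.

Otherwise $o$ lies in the closure of $\Omega(a,b)$, so $\|x\|\ge\varepsilon$ on $T$. By the same reasoning, $d(p,x)/\|x\|$ is bounded on $T$ by a constant less than $\lambda$. (If $p=o$, the ratio is $1$.) Set $p_o=[b,p]_{\lambda'/\lambda}$. Then $d(b,p_o)\le\lambda'\|a\|$ and $d(p_o,p)\le(\lambda-\lambda')\|a\|$. So $p_o$ is a certificate for all $\lambda'$ close to $\lambda$.

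Theorem 1 now gives a $\lambda'$-Lipschitz shadow map $F$. Since $F$ is the identity outside a bounded set, $M=\sup_xd(F(x),x)$ is finite, and $M\ge d(a,b)>0$. The defender plays
$$
x_D(t)=\big[F(x_A(t)),\,x_A(t)\big]_{s(t)},\qquad s(t)=\min\Big\{1,\frac{(1-\lambda'\nu)\,t}{M}\Big\}.
$$
By (3), its speed is at most $\lambda'\nu+(1-\lambda'\nu)=1$. Capture occurs by time $M/(1-\lambda'\nu)$, and no later than the attacker's first visit to $T$. This proves the first statement.

For fixed $x$, the condition $x\in U_p$ is open in $p$. Hence $\inf_{U_p}g$ is upper semicontinuous in $p$, and the maximum in (10) is attained. By the first statement and uniform continuity of $g$ on compact sets, the defender can guarantee at least $V-\eta$ for every $\eta>0$.

Conversely, the closed set $\{g\le V+\eta\}$ meets every $U_p$. By Theorem 3 the attacker can reach this set uncaptured. It then stops, which holds the payoff to at most $V+\eta$. ∎

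### C. When One Region Is Enough

**Corollary 1.** If $o\notin\Omega(a,b)$, then the defender can guard exactly the closed sets disjoint from $\Omega(a,b)$, and $V(a,b)=\inf_{\Omega(a,b)}g$.

*Proof.* We have $o\in\mathcal P$ and $U_o=\Omega(a,b)$. Apply Theorems 3 and 4. ∎

**Remark 2.** The target of [1] contains the apex, so Corollary 1 applies whenever the dominance region misses it. The full-information engagement analysis of [1] therefore remains valid for $\pi/2<\Phi<\pi$, with $\Omega(a,b)$ in place of the Apollonius disc. For other targets the second region can be essential.

We now answer the confinement question of [9] for a single corner. Say that *one region is enough* if the defender can guard $E\setminus\Omega(a,b)$.

**Theorem 5.** One region is enough if and only if $\Omega(o,p)\subset\Omega(a,b)$ for some $p\in\mathcal P$.

This condition has a closed form when $R=\infty$, $\|b\|>\lambda\|a\|>0$, and part of the cone is hidden from the attacker. Let $\alpha$ and $\beta$ be the polar angles of $a$ and $b$, measured from the side of the cone that is angularly nearer to $a$, so that $\alpha+\pi<2\Phi$. Then one region is enough if and only if
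$$
\beta\le\alpha\qquad\text{and}\qquad\sin\alpha\ge\nu\sin\beta. \tag{11}
$$

*Proof.* The first statement is Theorem 3 for $T=E\setminus\Omega(a,b)$. For the second, measure all polar angles from the same side.

For each $\theta\in[\alpha+\pi,2\Phi]$, the ray at angle $\theta$ contains a point $x_\theta\ne o$ with $d(b,x_\theta)=\lambda d(a,x_\theta)=\lambda\|a\|+\lambda\|x_\theta\|$. A valid $p$ satisfies $d(b,p)\le\lambda\|a\|$ and $d(p,x_\theta)\le\lambda\|x_\theta\|$. It must therefore lie at distance $\lambda\|a\|$ from $b$ on the shortest path to every $x_\theta$.

If $\beta>\alpha$, these paths are straight for an interval of angles $\theta$. Infinitely many $x_\theta$ then lie on the ray $b+se$ through $p$, where $\|e\|=1$. But $(s-\lambda\|a\|)^2=\lambda^2\|b+se\|^2$ has at most two solutions $s$. So $\beta\le\alpha$ is necessary.

Assume now that $\beta\le\alpha$. All these paths pass through $o$, so the only candidate $p$ lies on the segment from $b$ to $o$, with $\|p\|=\|b\|-\lambda\|a\|$. Let $x$ have polar coordinates $(r,\theta)$. Write $c_A,s_A$ for the cosine and sine of $\min\{|\theta-\alpha|,\pi\}$, and define $c_D,s_D$ likewise using $\beta$. By (2),
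$$
d(b,x)^2-\lambda^2d(a,x)^2=\big[d(p,x)^2-\lambda^2r^2\big]+2\lambda\|a\|\,\big[\|p\|-r(c_D-\lambda c_A)\big].
$$
The first bracket is positive exactly for $r<r_\theta$, where $\|p\|/r_\theta=c_D+\sqrt{\lambda^2-s_D^2}$. The second is affine in $r$ and positive at $r=0$. Hence the inclusion holds along this ray exactly when the second bracket is nonnegative at $r_\theta$. This means $\sqrt{\lambda^2-s_D^2}+\lambda c_A\ge0$, or equivalently
$$
c_A\ge0\quad\text{or}\quad s_A\ge\nu s_D .
$$
For $\theta>\alpha+\pi/2$ we have $s_A\ge s_D$. The only remaining angles are $0\le\theta<\alpha-\pi/2$. If $\alpha\le\pi/2$ there are none, and (11) holds.

If $\alpha>\pi/2$, we need both functions $\sin(\alpha-\theta)\pm\nu\sin(\beta-\theta)$ to be nonnegative on this interval. They are positive at its right end. A linear combination of $\sin\theta$ and $\cos\theta$ that is nonnegative at both ends of an interval shorter than $\pi$ is nonnegative throughout. So the condition reduces to $\theta=0$, which gives (11). ∎

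### D. Isolated Corners

An engagement with a sensing-limited attacker starts at short range. It can then be solved exactly in a larger environment.

**Corollary 2.** Let $E$ satisfy Assumption 1, let $c$ be a corner, and put $\rho=d(a,b)$. Suppose that every other corner is at distance at least $3\nu\rho/(1-\nu)^2$ from $a$. Then Theorems 3 and 4 hold with $c$ in place of $o$, with $d(c,\cdot)$ in place of $\|\cdot\|$, and with all runs along shortest paths.

*Proof.* The attacker's strategies and the Helly argument are unchanged. For the defender, fix $p\in\mathcal P$. If $c\notin\Omega(a,b)$, replace $p$ by $c$, which can only shrink $U_p$. Otherwise $d(a,c)\le\nu\rho/(1-\nu)$, so
$$
d(p,c)\le\lambda\,d(a,c)+\rho+d(a,c)\le\frac{2\rho}{1-\nu}.
$$
In both cases Lemma 1 places $U_p$ within distance
$$
\frac{\nu\rho}{1-\nu}+\frac{2\nu\rho}{(1-\nu)^2}<\frac{3\nu\rho}{(1-\nu)^2}
$$
of $a$. The other corners thus lie outside the closure of $U_p$. In Theorem 3 we add them to $T$. In Theorem 4 they belong to $T$ once $\varepsilon$ is small. Theorem 1 then applies as before. ∎

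## V. BREACH PROBABILITY WITHOUT SENSING

In a convex environment, a winning attacker needs no observations after the start. Around a corner, the observation at the apex has a value that we can compute. Suppose that the attacker knows $a$ and $b$ but must choose its whole path in advance. Both agents may randomize, independently of each other, and the payoff is the breach probability.

**Theorem 6.** Let $T\ne\emptyset$ and $\Omega(a,b)\cap T=\emptyset$. This game has the value
$$
P_{\rm breach}=\sup_m\ \inf_{p\in\mathcal P}\ m\big(\Omega(o,p)\big), \tag{12}
$$
where $m$ ranges over finitely supported probability measures on $T$. The value is $0$ if the defender can guard $T$. Otherwise it is at least $1/2$, with equality when $T$ has two points.

*Proof.* If $o\in\mathcal P$, the defender can guard $T$ and (12) is zero. Suppose that $o\notin\mathcal P$. The attacker can draw $x$ from $m$, run to $o$, and continue to $x$. The defender's position $p\in\mathcal P$ when the attacker reaches $o$ is independent of $x$. A breach occurs whenever $x\in\Omega(o,p)$. This proves the lower bound.

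For a Borel probability measure $\sigma$ on $\mathcal P$, put
$$
G(\sigma,m)=\sum_x m(x)\,\sigma\{p:x\in\Omega(o,p)\}.
$$
This function is affine in each argument. It is lower semicontinuous in $\sigma$, because the sets in braces are open, and $\sigma$ ranges over a weakly compact convex set. Under these hypotheses, Fan's minimax theorem [18] gives $\min_\sigma\sup_mG=\sup_m\min_\sigma G$. The right side equals (12).

The defender draws $p$ from a minimizing $\sigma$ and guards $T\setminus\Omega(o,p)$, using Theorem 3. An attacker path that first meets $T$ at $x$ can breach only if $x\in\Omega(o,p)$. This event has probability at most (12), which proves the upper bound.

If $T$ can be guarded, condition 2 of Theorem 3 makes (12) zero. If it cannot, some pair violates (9), and the uniform measure on that pair gives at least $1/2$. Finally, each single ball $B(x,\lambda\|x\|)$, $x\in T$, meets $\mathcal P$, because $d(b,x)\le\lambda d(a,x)\le\lambda\|a\|+\lambda\|x\|$. For a two-point target, $p$ can thus cover the point of larger mass, so (12) is at most $1/2$. ∎

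## VI. BOUNDS ON THE SPEED MARGIN

We next find by how much the attacker's speed must be overestimated to make the one-region test safe. Put
$$
\gamma=\arcsin\nu,\qquad \nu^*=\frac{\nu}{\cos(\gamma/2)}=2\sin\frac\gamma2 .
$$

**Theorem 7.** If $d(a,x)\ge\nu^*d(b,x)$ for every $x\in T$, then the defender can guard $T$. For each $\nu$, no smaller constant has this property in all cones (1), even for two-point targets.

*Proof.* Since $\nu^*>\nu$, the region $\Omega(a,b)$ misses $T$. If $\|b\|\le\lambda\|a\|$, take $p=o$ in Theorem 3. If $a=o$, take $p=b$. Otherwise let $p$ be the point on the segment from $b$ to $o$ at distance $s=\lambda\|a\|$ from $b$.

Suppose that some $x\in T$ has $t:=d(p,x)>\lambda\|x\|$. By (4), $\|x\|\ge t\sin\big(\min\{\angle_p(o,x),\pi/2\}\big)$. So $\angle_p(o,x)<\gamma$, and therefore $\angle_p(b,x)>\pi-\gamma$. Using (4) again,
$$
d(b,x)^2\ge s^2+t^2+2st\cos\gamma\ge(s+t)^2\cos^2(\gamma/2).
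$$
Thus $d(b,x)>\lambda(\|a\|+\|x\|)\cos(\gamma/2)\ge d(a,x)/\nu^*$, a contradiction. Hence $U_p$ misses $T$.

For sharpness, let $R=\infty$ and $\omega=\Phi-\pi/2$, and take
$$
a=\hat u(-\Phi),\qquad b=(0,h),\qquad T=\{x_+,x_-\},\quad x_\pm=\hat u(\tfrac\pi2\pm\omega). \tag{13}
$$
Then $d(a,x_\pm)=2$ and $d(b,x_\pm)^2=\sin^2\omega+(h-\cos\omega)^2$. Every point within distance $\lambda$ of both $x_\pm$ has second coordinate at most
$$
h_0=\cos\omega+\sqrt{\lambda^2-\sin^2\omega},
$$
and $(0,h_0)$ is such a point. So for $h\ge h_0$, condition (9) fails exactly when $h>h_1:=h_0+\lambda$. At $h=h_1$,
$$
d(b,x_\pm)^2=2\lambda^2\Big(1+\sqrt{1-\nu^2\sin^2\omega}\Big),\qquad
\frac{d(a,x_\pm)}{d(b,x_\pm)}=\frac{\nu}{\cos\big(\frac12\arcsin(\nu\sin\omega)\big)}.
$$
This ratio tends to $\nu^*$ as $\Phi\to\pi$. Taking $h$ slightly above $h_1$ gives attacker wins with ratios arbitrarily close to $\nu^*$. ∎

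**Remark 3.** We have $\nu^*\le1$ exactly when $\nu\le\sqrt3/2$. Up to this speed ratio, a defender that is at least as close as the attacker to every target point always wins. Above it, there are cones in which the defender is faster, is strictly closer to every target point, and still loses.

## VII. NUMERICAL EXAMPLES

Consider the configuration (13) with $\Phi=5\pi/6$ and $h\ge h_0$. The dominance region misses the target exactly when
$$
h\le h_2:=\cos\omega+\sqrt{4\lambda^2-\sin^2\omega},
$$
whereas the defender wins exactly when $h\le h_1$.

For the speed ratio $\nu=0.85$ used in [1], these thresholds are $h_1\approx2.473$ and $h_2\approx2.688$. For $h_1<h\le h_2$, the one-region test predicts a successful defense. In fact the attacker breaches with certainty using one observation, and with probability exactly $1/2$ using none. In this range the map that fixes $x_\pm$ and sends $a$ to $b$ is $\lambda$-Lipschitz, but it has no $\lambda$-Lipschitz extension to $o$. So the hypothesis on corners in Theorem 1 cannot be dropped.

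For $\nu=0.95$ we have $h_1\approx2.151$. At $h=2.2$, the faster defender is at distance about $1.908$ from each target point and the attacker is at distance $2$. The attacker nevertheless wins.

## VIII. CONCLUSIONS

In a non-convex planar cone, the point-capture game between a defender and a slower attacker is decided by two dominance regions. The defender's only strategic choice is where it would stand if the attacker ran to the apex. This determines the winner for every closed target and the value for every continuous payoff of the capture location.

In a general simple polygon, one such choice for each corner gives a sufficient condition for guarding. We have obtained exact conditions only for tree sight graphs and for isolated corners. Exact conditions for general sight graphs, for a positive capture radius and for several defenders remain open.
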